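# Emergency Stops in Safe Exploration: One Budget versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is allowed an emergency stop can explore without violating its safety constraints, but every stop calls for an intervention. In this paper, we determine how many stops are needed to learn with small regret over $T$ episodes of a linear Markov decision process with a given model class of polynomial size. The answer depends sharply on the number of almost-sure cumulative constraints, or budgets. With one budget, the minimax number of stops is $\Theta(\log^3 T)$. With two budgets, it is $\widetilde\Theta((dH)^{2/3}T^{1/3})$, where $d$ is the feature dimension and $H$ is the horizon. The latter rate remains optimal for any larger number of budgets and for arbitrary history-dependent thresholds. A single algorithm attains both rates with $\widetilde O(\sqrt T)$ regret, and none of its guarantees depends on the number of states or actions.

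## 1 Introduction

Many applications of reinforcement learning (RL) require a constraint to hold on every trajectory, including those generated during training. Wachi et al. [13] expressed such requirements in one form, the generalized safe exploration (GSE) problem, in which the cost at each step must stay below a varying threshold. Their algorithm, MASE, executes only actions certified to meet the threshold. When there is no such action, it performs an emergency stop.

This design turns violations into stops, so its usefulness depends on how often it stops. No bound on this number is given in [13], and Wendl et al. [16] point out that nothing there ensures that the stops become rare. Nor is it known whether constraints that share the GSE form need similar numbers of stops. Consider a rover that must finish each trip on one battery charge. Does it need many more rescues if it must also meet a deadline?

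Existing results do not answer this question. Almost-sure constraints have been studied through budget-augmented states [5, 10, 12], and exposure to unsafe actions has been bounded in tabular problems [4]. For linear Markov decision processes (MDPs, [7]), Nguyen and Cheng [11] obtain $\widetilde O(\sqrt T)$ regret and $\widetilde O(\sqrt T)$ resets for a fixed set of reset states. Zhou [18] obtains square-root regret and violation for an expected constraint without strict feasibility. These two algorithms need no model class, but they do not handle budgets, because adding the remaining budget to the state generally destroys the low-dimensional structure.

**Contributions.** We determine the optimal number of stops in linear MDPs with a realizable class of $T^{O(1)}$ models. For fixed $d\ge7$ and $H\ge 2$, and regret at most $T^\alpha$ with $1/2<\alpha<1$, it is as follows.

| Constraint | Minimax number of stops |
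|---|---|
| One budget | $\Theta(\log^3T)$ |
| Two or more budgets, of width at most $W\ge3$ (Section 2) | $\widetilde\Theta(\min\{W,T^{1/3}\})$ |
| Two or more budgets | $\widetilde\Theta(T^{1/3})$ |
| GSE problem | $\widetilde\Theta(T^{1/3})$ |

Tildes hide powers of $\log(dHT)$. In the last two rows, the upper and lower bounds also agree on the factor $(dH)^{2/3}$. To our knowledge, all of these upper and lower bounds are new.

## 2 Preliminaries

**Definitions.** We consider an episodic constrained MDP with finite but arbitrarily large spaces $\mathcal S$ and $\mathcal A$, horizon $H$, initial state $s_1$, and unknown transitions $P^\star=(P_h^\star)_{h\le H}$. The rewards $r_h(s,a)\in[0,1]$ and costs $g_h(s,a)\in[0,1]^m$ are known. Vectors are compared coordinatewise. At a history $\tau_h=(s_1,a_1,\dots,s_h)$ with threshold $b_h$, the permitted actions are
$$\mathcal A^+(\tau_h)=\{a\in\mathcal A: g_h(s_h,a)\le b_h\}.$$
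If this set is empty at some $h\le H$, the agent performs an *emergency stop* and the episode ends.

A policy is a deterministic map from histories to permitted actions, so no policy violates the constraint. We write $V^\pi$ for its expected total reward and call it *stop-free* if it stops with probability zero. A learner may choose each episode's policy at random.

**Two safe RL problems.** The first problem places no structure on the threshold.

**Problem 1** (GSE problem [13], with a known threshold rule). The threshold $b_h$ is an arbitrary known function of $\tau_h$.

The formulation in [13] has $m=1$. Our upper bounds allow any $m$, and our lower bound for Problem 1 holds with $m=1$. The second problem requires $\sum_hg_h(s_h,a_h)\le\xi$ almost surely, as in [12].

**Problem 2** ($m$ budgets). For a given $\xi\in\mathbb R_{\ge0}^m$, the thresholds are $b_1=\xi$ and $b_{h+1}=b_h-g_h(s_h,a_h)$.

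The *width* $W$ of Problem 2 is the largest number of pairwise incomparable budget vectors that can remain after the same step. One budget always has $W=1$.

## 3 Problem Formulation

Over $T\ge2$ episodes with policies $\pi_1,\dots,\pi_T$, we measure
$$N_T=\mathbb E[\text{number of emergency stops}],\qquad R_T=\mathbb E\sum_{t=1}^T\,[V^\star-V^{\pi_t}]_+,$$
where $V^\star$ is the best value of a stop-free policy. As in [6, 18], the positive part prevents a learner from offsetting its losses by taking risks. The *signed regret* omits the positive part and is at most $R_T$. We seek the smallest $N_T$ compatible with small regret.

**Difficulties and Assumptions.** A stop-free policy uses only actions whose risk is exactly zero. The learner therefore cannot discard an action merely because it resembles a risky one. Moreover, whether a state is a dead end depends on the threshold with which it is entered, so there is no single set of states to avoid. We make two assumptions.

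**Assumption 3.1** (Feasibility). A stop-free policy exists under $P^\star$.

**Assumption 3.2** (Linear model class). The learner knows a finite class $\mathcal P\ni P^\star$. There are feature maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$, common to the class, such that each $P\in\mathcal P$ satisfies $P_h(s'\mid s,a)=\langle\phi_h(s,a),\mu^P_h(s')\rangle$ for some $\mu^P_h:\mathcal S\to\mathbb R^d$.

Without Assumption 3.1, every learner stops at a linear rate. The stop-free policy need not be known, and we assume neither coverage nor a lower bound on positive transition probabilities. Assumption 3.2 is the realizability condition of [2] with a single feature map. Throughout, $C$ and $c$ denote positive universal constants, and
$$\beta=2\log(|\mathcal P|T),\qquad \iota=\log(2dHT).$$

## 4 Method

Our algorithm, LEXO (lexicographic optimism), is optimistic first about avoiding a stop and then about the reward.

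For a model $P$, let $F^P(\tau)$ be the smallest probability of a stop that any policy achieves from the history $\tau$. Backward induction gives a policy $\pi^P$ that attains $F^P$ at every history and, subject to this, maximizes the expected reward. Let $V^P$ be its value under $P$. Let $\mathcal L_t(P)$ be the log-likelihood of all transitions observed before episode $t$.

**Algorithm 1** (LEXO). In each episode $t=1,\dots,T$:

1. Set $\mathcal C_t=\{P\in\mathcal P:\mathcal L_t(P)\ge\max_{P'\in\mathcal P}\mathcal L_t(P')-\beta\}$.
2. Among the minimizers of $F^P(s_1)$ in $\mathcal C_t$, choose $P^t$ with the largest $V^P$. Set $\widehat P=P^t$.
3. For $h=1,\dots,H$:
   - If $\mathcal A^+(\tau_h)=\emptyset$, perform the emergency stop and end the episode.
   - If $\widehat P$ does not minimize $F^P(\tau_h)$ over $\mathcal C_t$, replace it by a minimizer.
   - Take the action $\pi^{\widehat P}(\tau_h)$.

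**Connections to optimistic likelihood methods.** The confidence set and its analysis are standard [9, 15], as is the use of the Hellinger distance to obtain small-loss bounds [14, 15]. The bounds of [15] depend on an eluder dimension of the squared Hellinger distances, which we do not assume to be small. Our contribution is the analysis of the stops from the rank alone.

**Validity of LEXO.** The algorithm takes only permitted actions, and it has the usual regret guarantee.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, LEXO satisfies $R_T\le CH\sqrt{dH\beta\iota T}$ in Problems 1 and 2.*

See Appendix C for the proof.

## 5 Upper Bounds on the Number of Stops

### 5.1 Arbitrary Thresholds

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, in Problem 1, and hence for any number of budgets, LEXO satisfies*
$$N_T\le C\,(dH\beta\iota)^{2/3}\,T^{1/3}.$$

See Appendix D for the proof, which rests on the following idea. A stop requires a transition that $P^t$ considered impossible. We bound the number of these transitions with a separate design matrix for each next state $s$. In this matrix, the episodes that considered $s$ impossible have their weight multiplied by a factor $K$. The ordinary observations then contribute roughly $\sqrt{T/K}$ stops and the reweighted ones roughly $K$. The two terms balance at $K=T^{1/3}$.

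**Remark 5.2** (Unknown costs). The proofs of Theorems 4.1 and 5.1 allow $s_1$, $g$, and the threshold rule to change adaptively between episodes. Each episode must admit a stop-free policy, and the best such policy is that episode's comparator. In particular, $g$ may be the current upper confidence bound on an unknown cost, as in MASE.

### 5.2 Budgets of Small Width

**Theorem 5.3.** *Under Assumptions 3.1 and 3.2, in Problem 2 with width $W$, LEXO satisfies*
$$N_T\le C\,Wd^2H^2\beta\iota^2.$$

See Appendix E for the proof. Along a decreasing chain of budgets, the smallest achievable stop probability is an increasing family of linear functions of the feature. A volume argument splits the chain into $O(d\iota)$ blocks on which these functions agree up to a factor of two and a negligible additive term. Each block at each step then costs $O(dH\beta\iota)$ stops. The blocks appear only in the analysis.

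## 6 Lower Bounds on the Number of Stops

In both theorems below, the class satisfies Assumption 3.2, and one known policy is stop-free in all of its models. Rewards and costs can also be made linear by appending them to the features.

**Theorem 6.1** (Two budgets). *Let $d\ge7$, $H\ge2$, $W\ge3$, and $T\ge dH$. There is an instance of Problem 2 with two budgets, width at most $W$, and $|\mathcal P|\le T+1$ that has the following property. Every learner whose signed regret is at most $T/2$ in all models satisfies, in some model,*
$$N_T\ge c\min\{dHW,\ (dH)^{2/3}T^{1/3}\}.$$
*The bound $c(dH)^{2/3}T^{1/3}$ also holds for an instance of Problem 1 with $m=1$.*

Two budgets allow every action to have its own dead end, which is harmless after any other action. The learner must then search for the one action that cannot reach its dead end.

**Theorem 6.2** (One budget). *Let $0<\alpha<1$ and let $T$ be sufficiently large in terms of $\alpha$. There is an instance of Problem 2 with one budget, $d=4$, $H=2$, and $|\mathcal P|=O(\log^3T)$ that has the following property. Every learner with $R_T\le T^\alpha$ in all models satisfies, in some model,*
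$$N_T\ge c(1-\alpha)^3\log^3T.$$

The three logarithms count budget levels, feature scales, and the evidence needed to abandon each combination of the two. See Appendix F for both proofs. Together with Theorems 4.1, 5.1, and 5.3, these results establish the table in Section 1.

## 7 Conclusion

We determined how many emergency stops safe exploration needs in linear MDPs with a model class. One budget needs polylogarithmically many, while two budgets are already as hard as arbitrary thresholds, up to logarithmic factors. Thus, constraints that share the GSE form can differ greatly in the supervision they require.

# Appendices

## A Limitations

LEXO is not computationally efficient. Our lower bounds also apply to learners without a model class, but we do not know whether such learners can attain our upper bounds. For one budget, we have not matched the dependence on $d$ and $H$, and the lower bound uses the positive part in the regret. The hard instances have action sets that grow with $T$; Remark F.2 gives a two-action version of the $T^{1/3}$ bound with varying initial states.

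## B Preliminary Lemmas

**Normalization.** For each $h$, choose among the features a basis of their span with maximal volume (a barycentric spanner [3]) and use it as the coordinate system. We continue to write $d$ for the dimension, since a smaller one only improves the bounds. By Cramer's rule, the features now lie in $[-1,1]^d$. They include the unit vectors, so each coordinate of $\mu_h^P$ is a probability distribution. Hence $\Delta_h^P=\mu_h^{P^\star}-\mu_h^P$ satisfies
$$\sum_s\|\Delta_h^P(s)\|_2\le2d.\tag{1}$$

**Notation.** Let $x_{t,h}$ be the feature played at step $h$ of episode $t$, with $x_{t,h}=0$ if that step is not played. Put
$$p^P_{t,h}(s)=\langle x_{t,h},\mu_h^P(s)\rangle,\qquad p_{t,h}=p_{t,h}^{P^\star},\qquad \mathsf H_{t,h}(P)^2=\sum_s\Big(\sqrt{p_{t,h}(s)}-\sqrt{p^P_{t,h}(s)}\Big)^2.$$
Let $\lambda=(2dHT)^{-2}$, $U=8dH\iota$, and $\|x\|_A^2=x^\top Ax$. Note that $\beta,\iota\ge1$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before episode $t$.

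**Lemma B.1.** *With probability at least $1-1/T$, the following holds for every $t$:*
$$P^\star\in\mathcal C_t\quad\text{and}\quad\sum_{i<t}\sum_h\mathsf H_{i,h}(P)^2\le2\beta\ \text{ for all }P\in\mathcal C_t.\tag{2}$$

*Proof.* At a played step, the square root of the likelihood ratio of $P$ to $P^\star$ has conditional mean $1-\mathsf H^2/2\le e^{-\mathsf H^2/2}$. Therefore $\exp(Y_t(P)/2)$ is a nonnegative supermartingale, where
$$Y_t(P)=\mathcal L_t(P)-\mathcal L_t(P^\star)+\sum_{i<t}\sum_h\mathsf H_{i,h}(P)^2.$$
By Ville's inequality and a union bound, with probability at least $1-1/T$ we have $Y_t(P)\le\beta$ for all $t$ and $P$. Both claims follow from the definition of $\mathcal C_t$. ∎

Call episode $t$ *good* if (2) holds at episodes $1,\dots,t$. This is determined before the episode begins. The other episodes contribute at most $1$ to $N_T$ and at most $H$ to $R_T$. **In Appendices C–E, all sums run over good episodes.**

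**Lemma B.2.** *Let $p_j,p_j'\ge0$, $\nu_j\in\mathbb R$, and $\mathsf H^2=\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2$. Then*
$$\Big|\sum_j\nu_j(p_j-p_j')\Big|\le2\mathsf H\Big(\sum_j\nu_j^2p_j\Big)^{1/2}+\mathsf H^2\max_j|\nu_j|.$$

*Proof.* With $\eta_j=\sqrt{p_j}-\sqrt{p_j'}$, we have $p_j-p_j'=2\sqrt{p_j}\,\eta_j-\eta_j^2$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma B.3.** *Let $y_1,\dots,y_n\in\mathbb R^d$ with $n\le T$ and $\|y_t\|_2^2\le dHT$. For $\Lambda_t=\lambda I+\sum_{i<t}y_iy_i^\top$, we have $\sum_t\min\{1,\|y_t\|^2_{\Lambda_t^{-1}}\}\le8d\iota$.*

*Proof.* The elliptical potential lemma [1, Lemma 11] bounds the sum by $2d\log(1+n\max_t\|y_t\|_2^2/(d\lambda))$. The argument of the logarithm is at most $(2dHT)^4$. ∎

Let $D_{t,h}=\{s:p^{P^t}_{t,h}(s)=0\}$. We call a played step a *surprise* if its next state lies in $D_{t,h}$.

**Lemma B.4.** *In a good episode, $V^{P^t}\ge V^\star$. Until the first surprise, LEXO follows $\pi^{P^t}$ and does not stop.*

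*Proof.* We have $P^\star\in\mathcal C_t$, $F^{P^\star}(s_1)=0$, and $V^{P^\star}=V^\star$. Hence $F^{P^t}(s_1)=0$ and $V^{P^t}\ge V^\star$. Whenever $F^{P^t}(\tau_h)=0$, there is no stop and the model is kept. Unless the step is a surprise, $F^{P^t}(\tau_{h+1})=0$ as well. ∎

## C Proof of Theorem 4.1

Surprises have probability zero under $P^t$. By Lemma B.4, the policy $\pi_t$ therefore has value at least $V^\star$ under $P^t$. Coupling its trajectories under $P^t$ and $P^\star$ step by step gives
$$[V^\star-V^{\pi_t}]_+\le H\,\mathbb E_t\sum_h\delta_{t,h},$$
where $\delta_{t,h}\le1$ is the total variation distance between $p_{t,h}$ and $p_{t,h}^{P^t}$.

Write $\delta_{t,h}=\langle x_{t,h},y_{t,h}\rangle$, where $y_{t,h}$ is the sum of $\Delta_h^{P^t}(s)$ over a suitable set of states. Total variation is at most the Hellinger distance, so $|\langle x_{i,h},y_{t,h}\rangle|\le\mathsf H_{i,h}(P^t)$. For $\Lambda_{t,h}=\lambda I+\sum_{i<t}x_{i,h}x_{i,h}^\top$, (1) and (2) give
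$$\sum_h\|y_{t,h}\|^2_{\Lambda_{t,h}}\le4d^2H\lambda+2\beta\le3\beta.$$
With $\ell_{t,h}=\min\{1,\|x_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\}$, we have $\delta_{t,h}\le\ell_{t,h}+\sqrt{\ell_{t,h}}\,\|y_{t,h}\|_{\Lambda_{t,h}}$. Lemma B.3 gives $\sum_{t,h}\ell_{t,h}\le U$. By the Cauchy–Schwarz inequality,
$$R_T\le H\big(1+U+\sqrt{3\beta UT}\big).$$
This proves the theorem when $U\le T$. Otherwise, $R_T\le HT\le H\sqrt{UT}$. ∎

## D Proof of Theorem 5.1

We may assume $\beta U<T$, since otherwise the bound is trivial. Let
$$z_{t,h}=\sum_{s\in D_{t,h}}p_{t,h}(s),\qquad z_t=\sum_hz_{t,h}.$$
Here $z_{t,h}$ is the conditional probability of a surprise at step $h$. By Lemma B.4,
$$\mathbb P_t(\text{stop})\le\mathbb P_t(z_t>1)+\mathbb E_t\sum_hz_{t,h}\,\mathbb I\{z_{t,1}+\dots+z_{t,h}\le1\}\le2\,\mathbb E_t\min\{1,z_t\}.\tag{3}$$
The rest of the proof bounds $\sum_t\min\{1,z_t\}$ on every sample path.

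### D.1 Episodes of a Given Leverage

Fix $0<u\le1/\beta$. Define recursively
$$\Lambda_{t,h}=\lambda I+\sum_{i<t}w_{i,h}x_{i,h}x_{i,h}^\top,\qquad \ell_{t,h}=\|x_{t,h}\|^2_{\Lambda_{t,h}^{-1}},\qquad w_{t,h}=\min\{1,u/\ell_{t,h}\},$$
with $w_{t,h}=1$ if $\ell_{t,h}=0$. By construction and by Lemma B.3,
$$w_{t,h}\ell_{t,h}\le u,\qquad\sum_{t,h}w_{t,h}\ell_{t,h}\le U.\tag{4}$$
Call episode $t$ *$u$-covered* if $w_{t,h}=1$ for all $h$. Any other episode contributes at least $u$ to the sum in (4), so at most $U/u$ episodes are not $u$-covered.

**Lemma D.1.** *If $G$ is a set of at most $2U/u$ good, $u$-covered episodes, then*
$$Z:=\sum_{t\in G}z_t\le54\,\beta^{2/3}Uu^{-1/3}.$$

*Proof.* Let $K=(\beta u)^{-1/3}$, so that $K\ge1$ and $Ku\le1$. For each state $s$, define
$$\omega_{t,h}(s)=\begin{cases}K&\text{if }t\in G\text{ and }s\in D_{t,h},\\ w_{t,h}&\text{otherwise},\end{cases}\qquad \Sigma_{t,h}(s)=\lambda I+\sum_{i<t}\omega_{i,h}(s)x_{i,h}x_{i,h}^\top.$$
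Then $\Sigma_{t,h}(s)\succeq\Lambda_{i,h}$ for all $i\le t$. For $t\in G$ and $i<t$, put
$$\theta_{t,h}(s)=\Sigma_{t,h}(s)^{-1}x_{t,h},\qquad\nu_{t,i,h}(s)=\omega_{i,h}(s)\langle x_{i,h},\theta_{t,h}(s)\rangle.$$
These definitions give
$$x_{t,h}=\lambda\theta_{t,h}(s)+\sum_{i<t}\nu_{t,i,h}(s)\,x_{i,h}.\tag{5}$$

*Step 1: one episode.* Let $t\in G$. Since $\ell_{t,h}\le u\le 1$, we have $\|\theta_{t,h}(s)\|_2\le\lambda^{-1/2}$ and
$$|\nu_{t,i,h}(s)|\le\omega_{i,h}(s)\sqrt{\ell_{i,h}\,u}\le Ku.$$
The last inequality uses $\ell_{i,h}\le u$ when $i\in G$, and $w_{i,h}\sqrt{\ell_{i,h}}\le\sqrt u$ otherwise.

For $s\in D_{t,h}$, we have $p_{t,h}(s)=\langle x_{t,h},\Delta_h^{P^t}(s)\rangle$. Substitute (5) and sum over $h$ and $s\in D_{t,h}$. By (1), the terms containing $\lambda$ total at most $2dH\sqrt\lambda=1/T$. Apply Lemma B.2 to the remaining terms, indexed by $(i,h,s)$, and use (2). This yields
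$$z_t\le\frac1T+2\sqrt{2\beta v_t}+2\beta Ku,\qquad v_t=\sum_h\sum_{i<t}\sum_{s\in D_{t,h}}\nu_{t,i,h}(s)^2\,p_{i,h}(s).\tag{6}$$

*Step 2: the sum of the variances.* For $t\in G$ and $s\in D_{t,h}$, the Sherman–Morrison formula and $Ku\le1$ give
$$\Sigma_{t,h}(s)^{-1}-\Sigma_{t+1,h}(s)^{-1}=\frac{K\,\theta_{t,h}(s)\theta_{t,h}(s)^\top}{1+K\|x_{t,h}\|^2_{\Sigma_{t,h}(s)^{-1}}}\succeq\frac K2\,\theta_{t,h}(s)\theta_{t,h}(s)^\top.$$
For every other $t$, the left side is positive semidefinite. Telescoping over $t>i$, we obtain for each $(i,h,s)$
$$\sum_{t\in G:\ t>i,\ s\in D_{t,h}}\langle x_{i,h},\theta_{t,h}(s)\rangle^2\le\frac2K\,\ell_{i,h}.$$
Exchanging the order of summation gives
$$\sum_{t\in G}v_t\le\frac2K\sum_{i,h}\ell_{i,h}\sum_s\omega_{i,h}(s)^2p_{i,h}(s)\le\frac2K\big(U+K^2uZ\big).\tag{7}$$
Indeed, the terms with $i\in G$ and $s\in D_{i,h}$ contribute at most $K^2uZ$. The others contribute at most $U$, by (4) and $w_{i,h}^2\le w_{i,h}$.

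*Step 3: solving for $Z$.* Let $X=\beta KU=\beta^{2/3}Uu^{-1/3}\ge1$. The choice of $K$ gives $\beta U^2/(uK)=X^2$. Sum (6) over $G$, and use the Cauchy–Schwarz inequality, (7), and $|G|\le2U/u$:
$$Z\le1+\sqrt{32(X^2+XZ)}+4X\le11X+\sqrt{32XZ}\le27X+Z/2.$$
Hence $Z\le54X$. ∎

### D.2 Summary

Let $u_j=2^{-j}/\beta$ for $0\le j\le J$, where $J$ is the last index with $u_J\ge U/T$. Put each good episode into $G_j$ for the largest $j$ at which it is $u_j$-covered. At most $U/u_0=\beta U$ good episodes remain unassigned.

For $j<J$, the episodes in $G_j$ are not $u_{j+1}$-covered, so $|G_j|\le2U/u_j$. Also, $|G_J|\le T<2U/u_J$. Lemma D.1 and a geometric sum give
$$\sum_t\min\{1,z_t\}\le\beta U+54\beta^{2/3}U\sum_{j\le J}u_j^{-1/3}\le271\,(\beta U)^{2/3}T^{1/3}.$$
Together with (3), this proves the theorem. ∎

## E Proof of Theorem 5.3

In Problem 2, $F^P(\tau_h)$ is a function $F_h^P(s_h,b_h)$ of the state and the remaining budget, with $F_{H+1}^P=0$. By backward induction, it is nonincreasing in the budget. Let $\varepsilon=1/(HT)$ and
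$$\psi_h(b)=\sum_s\mu_h^{P^\star}(s)\,F_{h+1}^{P^\star}(s,b).$$

### E.1 Partitioning the Budgets

**Lemma E.1.** *For each $h$, the budgets that can remain after step $h$ can be partitioned into at most $3Wd\iota$ blocks with the following property. Each block has a least element $\underline b$, and every $b$ in the block and every step-$h$ feature $x$ satisfy*
$$\langle x,\psi_h(\underline b)\rangle\le2\langle x,\psi_h(b)\rangle+\varepsilon.$$

*Proof.* By Dilworth's theorem, the budgets can be partitioned into at most $W$ chains. Consider one chain $b^1\ge b^2\ge\cdots$, and put $q_j(x)=\langle x,\psi_h(b^j)\rangle$. On the features, $0\le q_1\le q_2\le\dots\le1$.

Form the blocks greedily. A block that begins at $j$ continues until the first $k$ at which $q_k(x)>2q_j(x)+\varepsilon$ for some feature $x$, and the next block begins at $k$. These blocks have the required property. To count them, consider the symmetric convex bodies
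$$\mathcal K_j=\{v:|\langle x,v\rangle|\le q_j(x)+\varepsilon\text{ for all features }x\}.$$
By our normalization, $[-\varepsilon/d,\varepsilon/d]^d\subseteq\mathcal K_j\subseteq[-2,2]^d$.

Let consecutive blocks begin at $j$ and $k$, and put $y=\psi_h(b^k)-\psi_h(b^j)$. Then $y\notin\mathcal K_j$. Since $\langle x,y\rangle=q_k(x)-q_j(x)\ge0$ for all features, we also have $\mathcal K_j+[-y,y]\subseteq\mathcal K_k$.

By symmetry and convexity, every chord of $\mathcal K_j$ parallel to $y$ is shorter than $2\|y\|_2$. Adding the segment $[-y,y]$ lengthens each such chord by $2\|y\|_2$. Fubini's theorem gives $\operatorname{vol}\mathcal K_k\ge2\operatorname{vol}\mathcal K_j$. Hence the chain has at most $1+d\log_2(2d/\varepsilon)\le3d\iota$ blocks. ∎

### E.2 Reduction to Prediction Errors

Let $N$ be the expected number of stops in good episodes. For a played step, let $b_{t,h+1}$ be the budget that it leaves and put $q_{t,h}=\langle x_{t,h},\psi_h(b_{t,h+1})\rangle$. This is the smallest probability of a later stop that any policy could achieve. Therefore,
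$$\mathbb E\sum_{t,h}q_{t,h}\le HN.\tag{8}$$

Let $\underline F_t=\min_{P\in\mathcal C_t}F^P$, let $\widehat P$ be the model used at step $(t,h)$, and define
$$f_{t,h}(s)=\min_{P\in\mathcal C_t}F^P_{h+1}(s,b_{t,h+1}),\qquad y_{t,h}=\sum_s\Delta_h^{\widehat P}(s)f_{t,h}(s),\qquad e_{t,h}=\langle x_{t,h},y_{t,h}\rangle.$$
By Step 3 of the algorithm,
$$\underline F_t(\tau_h)=F^{\widehat P}(\tau_h)\ge\sum_sp_{t,h}^{\widehat P}(s)f_{t,h}(s).$$
Thus the conditional expected increase of $\underline F_t$ during the step is at most $e_{t,h}$. In a good episode, $\underline F_t$ starts at zero and ends at the indicator of a stop. It follows that
$$N\le\mathbb E\sum_{t,h}|e_{t,h}|.\tag{9}$$

### E.3 Errors within a Block

Fix $h$ and one block. Consider only the episodes in which step $h$ is played and leaves a budget in this block, and drop the index $h$. Put $\sigma_t=2q_t+\varepsilon$.

Since $P^\star\in\mathcal C_t$, we have $0\le f_t\le F_{h+1}^{P^\star}(\cdot,\underline b)\le1$. Lemma E.1 therefore gives $\sum_sf_t(s)^2p_i(s)\le\sigma_i$ for all $i$ and $t$ in the block. By Lemma B.2, for $i<t$,
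$$\zeta_i:=|\langle x_i,y_t\rangle|\le2\sqrt{\sigma_i}\,\mathsf H_i+\mathsf H_i^2,\qquad\sum_{i<t}\mathsf H_i^2\le2\beta,\tag{10}$$
where $\mathsf H_i$ refers to the model used at step $(t,h)$.

We use variance- and uncertainty-aware weights, following the idea of [17]:
$$\Sigma_t=\lambda I+\sum_{i<t}\frac{x_ix_i^\top}{\bar\sigma_i},\qquad\bar\sigma_t=\max\big\{\sigma_t,\sqrt\beta\,\|x_t\|_{\Sigma_t^{-1}}\big\}.$$
Let $Y=\|y_t\|_{\Sigma_t}$. Then $\zeta_i\le Y\|x_i\|_{\Sigma_i^{-1}}\le Y\bar\sigma_i/\sqrt\beta$. By (1), (10), and the Cauchy–Schwarz inequality,
$$Y^2\le1+\sum_{i<t}\frac{\zeta_i}{\bar\sigma_i}\big(2\sqrt{\sigma_i}\,\mathsf H_i+\mathsf H_i^2\big)\le1+2\sqrt{2\beta}\,Y+2\sqrt\beta\,Y.$$
Hence $Y\le6\sqrt\beta$, and $|e_t|\le\min\{1,6\sqrt\beta\,\|x_t\|_{\Sigma_t^{-1}}\}$.

Put $\ell_t=\min\{1,\|x_t\|^2_{\Sigma_t^{-1}}/\bar\sigma_t\}$. Considering separately the case $\ell_t=1$ and the two possible values of $\bar\sigma_t$, we obtain
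$$|e_t|\le6\sqrt{\beta\sigma_t\ell_t}+6\beta\ell_t\le\frac{\sigma_t}{4H}+42H\beta\ell_t.\tag{11}$$
Since $\bar\sigma_t\ge\varepsilon$, Lemma B.3 gives $\sum_t\ell_t\le8d\iota$ within the block.

### E.4 Summary

There are at most $3WdH\iota$ blocks over all steps. Summing (11) over them and using (8) and (9), we get
$$N\le\frac{2HN+1}{4H}+1008\,Wd^2H^2\beta\iota^2.$$
Solving for $N$ and using $N_T\le N+1$ proves the theorem. ∎

## F Proofs of Theorems 6.1 and 6.2

In both constructions, unspecified rewards and costs are zero, and surplus actions duplicate specified ones. Unspecified transitions lead to an absorbing state $\bot$. Each episode contains at most one informative transition. We call its action an *arm* and its next state the *outcome*.

### F.1 Change of Measure

Our alternative models assign probability zero to possible outcomes, so their divergence from the reference model is infinite. The following variant of the usual argument [8] avoids this difficulty. Let $\mathrm{kl}$ denote the binary relative entropy.

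**Lemma F.1.** *Let $P_0$ and $P_1$ be two models. Suppose that some arms are declared special, and that $P_1(s\mid a)\ge P_0(s\mid a)$ for all special $a$ and all $s$ outside a set $\mathcal O$. Let $n_a$ be the expected number of pulls of $a$ under $P_0$ up to a stopping time $t^*\le T$, and put*
$$z=\sum_{a\text{ special}}n_aP_0(\mathcal O\mid a),\qquad\kappa=\sum_{a\text{ not special}}n_a\,\mathrm{KL}\big(P_0(\cdot\mid a)\,\|\,P_1(\cdot\mid a)\big).$$
*If an event $E$ determined by time $t^*$ satisfies $\mathbb P_1(E)\le v\le v'\le\mathbb P_0(E)-z$, then $\kappa\ge\mathrm{kl}(v',v)$.*

*Proof.* Let $\widetilde P$ agree with $P_0$ on the special arms and with $P_1$ on the others. Let $E'$ be the part of $E$ on which no special pull up to $t^*$ has its outcome in $\mathcal O$. Then $\mathbb P_0(E')\ge v'$. Comparing likelihoods path by path gives $\widetilde{\mathbb P}(E')\le\mathbb P_1(E')\le v$. By the chain rule, $\kappa$ is the divergence between the laws of the stopped history under $P_0$ and $\widetilde P$. The data processing inequality completes the proof. ∎

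### F.2 Proof of Theorem 6.1

**Construction.** Let $d'=\lfloor(d-2)/5\rfloor$ and $B=(H-1)d'$, so that $dH/22\le B\le T$. Let $M=n^3$ be the largest perfect cube with
$$M\le\min\{W-2,\ (T/B)^{1/3}\}.$$
Enumerate $\{1,\dots,n\}^3$ as $y_1,\dots,y_M$, and put $\rho=1/(8M^2)$.

The states are $s_1,e_1,\dots,e_M,\bot$. At $s_1$, the agent may wait and remain there. At a step $h<H$, it may instead pull an arm $(h,k,j)$, with $k\le d'$ and $j\le M$, for reward $1$.

Measure costs in units of $1/(M+1)$, and start with the budget $(M+1,M+1)$. Arm $(h,k,j)$ costs $(M+1-j,\,j)$ and leaves $(j,\,M+1-j)$. State $e_i$ offers two actions, with costs $(i+1,\,0)$ and $(0,\,M+2-i)$. The first is affordable exactly when $i<j$, and the second exactly when $i>j$. Thus the arm causes a stop exactly when its outcome is $e_j$. Each budget coordinate takes at most $M+2$ values, so the width is at most $W$.

In the reference model $P_0$,
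$$P_0(e_i\mid h,k,j)=\rho\,\big(1+n\|y_j-y_i\|_2^2\big).$$
These probabilities sum to at most $4\rho M^2=1/2$, and the remaining mass goes to $\bot$. For each arm $(h,k,i)$, there is an alternative model $P_{h,k,i}$. For every $j$, it moves mass $\rho$ from $e_i$ to $\bot$ in the outcome of arm $(h,k,j)$. In this model, arm $(h,k,i)$ is stop-free and $V^\star=1$.

Give arm $(h,k,j)$ the feature $(1,y_j,\|y_j\|_2^2)$ in the $k$th group of five coordinates. Use two further coordinates for the deterministic moves to $s_1$ and $\bot$. All $BM+1\le T+1$ models are linear in these features, and waiting is always stop-free.

**Information per stop.** Let $N$ be the expected number of stops under $P_0$. It equals $\rho$ times the expected number of pulls. Apply Lemma F.1 to $P_{h,k,i}$ with $t^*=T$, the single special arm $(h,k,i)$, and $\mathcal O=\{e_i\}$.

For $j\ne i$, the bound $\mathrm{KL}\le\chi^2$ shows that arm $(h,k,j)$ has divergence at most
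$$\frac{\rho}{n\|y_j-y_i\|_2^2}+2\rho^2.$$
Arms with a different pair $(h,k)$ have divergence zero. At most $26r^2$ points of $\mathbb Z^3$ have maximum norm $r\ge1$, so $\sum_{i\ne j}\|y_j-y_i\|_2^{-2}\le26n$. Summed over all alternatives, one pull therefore contributes $\rho$ to $z$ and at most $27\rho$ to $\kappa$. Hence
$$\sum_{h,k,i}(z_{h,k,i}+\kappa_{h,k,i})\le28N.\tag{12}$$

**Information required.** Let $E$ be the event that there are at most $T/4$ pulls. If $\mathbb P_0(E)\le0.9$, then $N\ge\rho T/40\ge BM/320$.

Suppose instead that $\mathbb P_0(E)>0.9$. In each alternative, the signed regret is the expected number of episodes without a pull, so $E$ has probability at most $2/3$. By Lemma F.1 and Pinsker's inequality, each alternative has $z>0.1$ or $\kappa\ge\mathrm{kl}(0.8,2/3)>1/30$. Then (12) gives $N\ge BM/840$.

In both cases the claimed bound follows, because $M\ge\frac18\min\{W-2,(T/B)^{1/3}\}$.

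For Problem 1 with $m=1$, drop the restriction involving $W$. Charge $1$ for the actions at the states $e_i$ and nothing elsewhere. Let the threshold be $0$ when $e_j$ has just been entered through an arm $(h,k,j)$, and $1$ otherwise. The stops are the same, so the same proof applies. ∎

**Remark F.2** (Two actions). Take $H=2$, $d=7$, $M=n^3$, and $T=M^3$. Cycle through $M$ initial states, the $j$th of which offers only arm $j$ or a move to $\bot$. Suppose that $R_T\le T^{2/3}/2$ in all models, with the comparator of Remark 5.2. Apply the argument above to the event that arm $j$ is pulled at most $T/(4M)$ times. Its two cases give $z_j\ge1/320$ or $z_j+\kappa_j\ge1/30$. By (12), $N\ge cT^{1/3}$.

### F.3 Proof of Theorem 6.2

**Construction.** Put
$$\eta=(1-\alpha)/3,\qquad L=\lfloor(\eta/7)\log_2T\rfloor,\qquad Q=\lceil T^{\alpha+\eta}\rceil.$$
The budget is $1$, and the states are $s_1,e_1,\dots,e_L,\bot$. At $s_1$, the agent may skip to $\bot$ or pull an arm $(\ell,k,i)\in\{1,\dots,L\}^3$. We call $\gamma=(\ell,k)$ the arm's *cell* and put $v_\gamma=\ell-7k+7L\in[1,8L]$. The arm has cost $\ell/L$, reward $v_\gamma/(8L)$, and *position*
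$$x_{k,i}=4^{-k}(1+i/L)\le1/2.$$
Every action at $e_j$ costs $1-(j-1)/L$. Thus the arm causes a stop exactly when its outcome is one of $e_1,\dots,e_\ell$.

Choose $a_1,\dots,a_L>0$ with partial sums $A_\ell=2^{\ell-L}/Q$. Under the reference model $P_0$, an arm at position $x$ has outcome $e_j$ with probability $a_jx^3$. The alternative $P_{\gamma,i}$ replaces $x^3$, for $j\le\ell$ only, by
$$q(x)=(x-\theta)^2(x+2\theta)=x^3-3\theta^2x+2\theta^3,\qquad\theta=x_{k,i}.$$
In every model, the remaining mass is at least $1/2$ and goes to $\bot$. All $L^3+1$ models are linear in $(1,x,x^3)$, with a fourth coordinate for deterministic moves to $\bot$.

Under $P_{\gamma,i}$, arm $(\ell,k,i)$ is stop-free. Under $P_0$, an arm in cell $\gamma$ stops with probability in $[p_\gamma,8p_\gamma]$, where
$$p_\gamma=A_\ell4^{-3k}\in[T^{-\eta}/Q,\ 1/Q].$$
Let $N_\gamma$ be the expected number of stops in cell $\gamma$ under $P_0$, and let $N=\sum_\gamma N_\gamma$.

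**Divergences.** We claim that, for a universal constant $C_0$, every arm at position $x=x_{k',i'}$ satisfies
$$\frac1L\sum_{i:\,x_{k,i}\ne x}\mathrm{KL}\big(P_0(\cdot\mid x)\,\|\,P_{\gamma,i}(\cdot\mid x)\big)\le C_0\,p_\gamma\min\{1,4^{k'-k}\}.\tag{13}$$
Let $\Psi(a,b)=a\log(a/b)-a+b\le(a-b)^2/b$. The divergence equals $A_\ell\Psi(x^3,q(x))$ plus the value of $\Psi$ at the two probabilities of $\bot$. Since $|x^3-q(x)|\le3\theta^2\max\{x,\theta\}$, the latter term is at most $5A_\ell\theta^4\le80p_\gamma4^{-k}$. For the former, there are three cases.

- If $k'<k$, then $x\ge2\theta$ and $q(x)\ge x^3/4$. Hence $\Psi\le36\theta^4/x\le C4^{-3k}4^{k'-k}$.
- If $k'>k$, then $x\le\theta/2$ and $q(x)\ge\theta^3/2$. Hence $\Psi\le18\theta^3\le C4^{-3k}$.
- If $k'=k$ and $i\ne i'$, then $x^3/q(x)\le4L^2/(i-i')^2$. Hence $\Psi\le C4^{-3k}\big(1+\log(L/|i-i'|)\big)$. Moreover, $\sum_{i\ne i'}\log(L/|i-i'|)\le2\log(L^L/L!)\le2L$.

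This proves (13).

**Information required for each cell.** Let $E_\gamma$ be the event that, in at least $Q$ episodes, the learner chooses a first action with smaller reward than the arms of $\gamma$. Let $t_\gamma$ be the $Q$th such episode, or $T$ if there is none. Under $P_{\gamma,i}$, each such episode has regret at least $1/(8L)$. Therefore,
$$\mathbb P_{\gamma,i}(E_\gamma)\le8LT^{-\eta}.$$

If $\mathbb P_0(E_\gamma)<3/4$ for some $\gamma$, then at least $T-Q$ arms are pulled with probability at least $1/4$. In that case $N\ge(T-Q)T^{-\eta}/(4Q)\ge T^\eta/16$ for large $T$, and we are done. We may thus assume $\mathbb P_0(E_\gamma)\ge3/4$ for all $\gamma$.

Let $n_{\gamma'}^\gamma$ be the expected number of pulls in cell $\gamma'=(\ell',k')$ up to $t_\gamma$ under $P_0$, and define
$$I_\gamma=p_\gamma\sum_{\gamma'}n_{\gamma'}^\gamma\min\{1,4^{k'-k}\}.$$
Apply Lemma F.1 to $P_{\gamma,i}$ with $t^*=t_\gamma$ and $\mathcal O=\{e_1,\dots,e_\ell\}$, declaring the arms at position $x_{k,i}$ special. Either $z_i>1/4$, or
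$$\kappa_i\ge\mathrm{kl}\big(1/2,\,8LT^{-\eta}\big)\ge\tfrac12\log\frac{T^\eta}{8L}-\log2\ge L.$$
The last inequality holds for large $T$ because $T^\eta\ge2^{7L}$. In both cases, $4Lz_i+\kappa_i\ge L$. On the other hand, $\sum_iz_i\le8I_\gamma$, and (13) gives $\sum_i\kappa_i\le C_0LI_\gamma$. Summing over $i$, we obtain
$$I_\gamma\ge L/(32+C_0).\tag{14}$$

**Information supplied by the stops.** Up to $t_\gamma$, the cells with $v_{\gamma'}<v_\gamma$ are pulled at most $Q$ times in total. They contribute at most $p_\gamma Q\le1$ to $I_\gamma$. For the other cells, use $n_{\gamma'}^\gamma\le N_{\gamma'}/p_{\gamma'}$ and $p_\gamma/p_{\gamma'}=2^{v_\gamma-v_{\gamma'}}2^{k-k'}$. This gives
$$I_\gamma\le1+\sum_{\gamma':\,v_{\gamma'}\ge v_\gamma}N_{\gamma'}\,2^{v_\gamma-v_{\gamma'}}\,2^{-|k-k'|}.$$
The integers $(v_\gamma,k)$ determine $\gamma$. For fixed $\gamma'$, the coefficients of $N_{\gamma'}$ therefore sum over $\gamma$ to at most $2\cdot3=6$. Summing over the $L^2$ cells and using (14), we conclude that
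$$6N\ge\frac{L^3}{32+C_0}-L^2.$$
For large $T$, this gives $N\ge c(1-\alpha)^3\log^3T$. ∎
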